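# Mismatch Times Shift: An Exact Threshold for Residual-as-Teacher Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual-as-teacher (RaT) procedure trains a student by repeatedly asking a biased teacher to fit the student's residuals. It is known to be minimax optimal when both are ridge regressions with the same kernel and the source and target covariances commute. We determine how much covariate shift it tolerates when student and teacher are least-squares estimators penalized by two arbitrary norms. The answer depends on two numbers: a mismatch $\mathsf M$ between the norms, and an index $\mathsf S$ of the shift. If $\mathsf{MS}<1$, the iterates attain the rate of a student trained directly on the labels, however biased the teacher. If $\mathsf{MS}>1$, they diverge geometrically on some design, and for kernel pairs the fixed point can be inconsistent under every choice of student regularization. For Lasso, total variation and nuclear norm pairs, the critical condition number of the shift is exactly $17+12\sqrt2$. With three or more features, the only pairs that tolerate every shift are those that share a Hilbert norm.

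## 1 Introduction

In student–teacher estimation, one model supplies the training signal for another [BS96, HVD15]. A student that imitates its teacher also copies the teacher's systematic errors. Yamamoto and Wainwright [YW26] proposed a remedy, the *residual-as-teacher* (RaT) procedure. In each round, the teacher fits the student's residuals on labeled source data. The student then takes a proximal step along this fit, using unlabeled target covariates. They proved that RaT can be minimax optimal with a teacher whose bias makes imitation inconsistent.

That theorem concerns a special pair. Both models are linear in the responses, they use the same kernel, and the source and target covariances commute. Yet the appeal of the method is that the teacher may differ from the student. The same paper leaves three questions open:

- Does RaT remain optimal for other pairs, including non-kernel pairs?
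- When does the iteration converge? The available guarantee assumes that the teacher is approximately co-coercive in the target geometry.
- Which property of the student–teacher pair decides the outcome?

**A product law:** We address these questions for every pair of norm-penalized least-squares estimators. The mechanism is easiest to see when the true function is zero and there is no noise. The teacher's step shrinks the source error, say by a factor $e^{-\ell}$. In doing so it may inflate the student's penalty norm, but by at most $e^{\mathsf M\ell}$, where $\mathsf M$ depends only on the two penalties. The student's step shrinks the penalty norm by a factor $e^{-\ell'}$. It may inflate the source error, but by at most $e^{\mathsf S\ell'}$, where $\mathsf S$ depends only on the shift. The two steps therefore cannot undo each other when

$$\mathsf M\,\mathsf S<1. \tag{1}$$

We show that this condition yields optimal rates for noisy data, and that the constant one cannot be improved for any pair of norms.

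**Related work:** Kernel methods under covariate shift are analyzed in [MPW23], and pseudo-labeling is studied in [Wan23, WW26]. Recent work corrects a fixed black-box predictor by a residual fit [Zho26], or iteratively calibrates a biased language-model teacher [HZS26]. These papers concern procedures other than the RaT iteration.

The instability that we find resembles that of off-policy temporal difference learning, where a projection is also taken under the wrong distribution [TV97, Kol11]. Sufficient conditions for proximal gradient methods with a mismatched linear adjoint appear in [Cho+21].

Condition (1) has the form of a small-gain condition [Zam66]. The inequality behind $\mathsf S$ is a relative of Wielandt's inequality and of Gustafson's operator angles [Gus68]. Our rigidity results use the Blaschke–Kakutani–James characterization of Hilbert space [Jam47] and classical facts on total positivity [Kar68, Pin10]. We are not aware of an earlier exact threshold for this iteration, even for linear teachers.

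**Our contributions:** Theorem 1 bounds the iterates of the unmodified RaT algorithm below the threshold. It needs no linearity, commutativity or co-coercivity, and its constants do not depend on the dimension. Corollary 1 derives statistical rates, and Proposition 2 extends the bound for fixed points to high-dimensional and infinite-dimensional classes. Theorem 2 proves failure above the threshold. Theorem 3 identifies the pairs that are safe under all shifts, and shows that the shared kernel in [YW26] is necessary for such a guarantee.

**Paper organization:** Section 2 defines the procedure and the two indices. Section 3 states the results, and Section 4 proves the three theorems. Section 5 discusses what remains open. The propositions and the corollary are proved in the appendix.

## 2 Problem and method formulation

### 2.1 Data and student–teacher pairs

We observe source pairs $(x_i,y_i)_{i=1}^n$ and target covariates $(\tilde x_j)_{j=1}^m$. Write

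$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(x_i)g(x_i),\qquad \langle f,g\rangle_m=\frac1m\sum_{j=1}^m f(\tilde x_j)g(\tilde x_j).$$

We also apply $\langle\cdot,\cdot\rangle_n$ to vectors such as $y$.

Unless stated otherwise, $\mathcal H$ is the span of $D\ge2$ features, which we identify with $\mathbb R^D$. The student and the teacher are specified by arbitrary norms $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_{\mathcal G}$ on $\mathcal H$, scaled so that

$$\|h\|_{\mathcal G}\le\|h\|_{\mathcal F}\le\kappa\|h\|_{\mathcal G}\qquad\text{for all }h\in\mathcal H. \tag{2}$$

The covariate shift is described by numbers $0<b_-\le b_+$ such that

$$b_-\|h\|_n^2\le\|h\|_m^2\le b_+\|h\|_n^2\qquad\text{for all }h\in\mathcal H, \tag{3}$$

where $\|\cdot\|_n$ is assumed to be a norm. We call $B=b_+/b_-$ the *condition number of the shift*. The population version of (3) holds whenever the target-to-source density ratio lies in $[b_-,b_+]$.

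### 2.2 Residual-as-teacher

Given a residual vector $r\in\mathbb R^n$, the teacher with bias parameter $\lambda>0$ returns

$$\mathcal T(r)=\arg\min_{g\in\mathcal H}\big\{\|r-g\|_n^2+\lambda\|g\|_{\mathcal G}^2\big\}.$$

With student regularization $\gamma>0$ and stepsize $\eta$, the RaT algorithm of [YW26] is

$$h^k=f^k-\eta\,\mathcal T(f^k-y),\qquad f^{k+1}=\arg\min_{f\in\mathcal H}\big\{\|f-h^k\|_m^2+\eta\gamma\|f\|_{\mathcal F}^2\big\}. \tag{4}$$

For Hilbert norms, both steps are kernel ridge regressions. For other norms, such as the $\ell_1$-norm, the steps are non-linear. We use the shorthand

$$\tau=\sqrt{\lambda\gamma}\qquad\text{and}\qquad\rho=\sqrt{\gamma/\lambda}.$$

### 2.3 Mismatch and shift

A subgradient $u\in\partial\|f\|$ is a linear functional with $u(f)=\|f\|$ and $|u(h)|\le\|h\|$ for all $h$. We define the *mismatch* of the student and the teacher as

$$\mathsf M=\sup\big\{-u(g)\,v(f)\;:\;\|f\|_{\mathcal F}=\|g\|_{\mathcal G}=1,\ u\in\partial\|f\|_{\mathcal F},\ v\in\partial\|g\|_{\mathcal G}\big\}. \tag{5}$$

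Thus $\mathsf M$ measures how strongly the two norms can disagree about whether two functions point in the same direction. It lies in $[0,\kappa]$ and is unchanged when either norm is rescaled. The *shift index* is

$$\mathsf S=\frac{(\sqrt B-1)^2}{4\sqrt B}.$$

**Proposition 1.**

*(a) For two Hilbert norms satisfying (2), we have $\mathsf M\le(\kappa-1)^2/(4\kappa)$. Equality holds when both bounds in (2) are attained.*

*(b) If student and teacher use the same norm, then $\mathsf M\le1$. Equality holds when some two-dimensional subspace is isometric to $(\mathbb R^2,\ell_1)$.*

By part (a), $\mathsf S$ is the largest mismatch between $\|\cdot\|_n$ and $\|\cdot\|_m$ allowed by (3). For all $f,g\in\mathcal H$, with subgradients $u\in\partial\|f\|_{\mathcal F}$ and $v\in\partial\|g\|_{\mathcal G}$, we therefore have

$$-u(g)\,v(f)\le\mathsf M\,\|f\|_{\mathcal F}\|g\|_{\mathcal G}, \tag{6a}$$

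$$-\langle f,g\rangle_n\langle f,g\rangle_m\le\mathsf S\,\|f\|_n^2\,\|g\|_m^2. \tag{6b}$$

Condition (1) is equivalent to

$$B<B_{\rm crit}:=\bigg(\frac{1+\sqrt{1+\mathsf M}}{\sqrt{\mathsf M}}\bigg)^4.$$

Proposition 1 gives the following values.

| Student–teacher pair | $\mathsf M$ | $B_{\rm crit}$ |
|---|---|---|
| Same Hilbert norm | $0$ | $\infty$ |
| Hilbert norms with distortion $\kappa$ | $\frac{(\kappa-1)^2}{4\kappa}$ | $\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^4$ |
| Any common norm | at most $1$ | at least $17+12\sqrt2$ |
| Common $\ell_1$, total variation or nuclear norm | $1$ | $17+12\sqrt2\approx33.97$ |

## 3 Main results

### 3.1 Guarantees below the threshold

For $R>0$, call $f^\circ\in\mathcal H$ an *$R$-reference fit* if

$$\|f^\circ\|_{\mathcal F}\le R\qquad\text{and}\qquad|\langle y-f^\circ,h\rangle_n|\le\tau R\,\|h\|_{\mathcal F}\quad\text{for all }h\in\mathcal H. \tag{7}$$

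The main example is the student trained directly on the labels,

$$\check f=\arg\min_{f\in\mathcal H}\big\{\|y-f\|_n^2+\tau\|f\|_{\mathcal F}^2\big\}.$$

By its optimality condition, $\check f$ satisfies (7) for every $R\ge\|\check f\|_{\mathcal F}$.

**Theorem 1.** *Suppose that $\mathsf{MS}<1$. There is a constant $C$, depending only on $(\mathsf M,\kappa,b_-,b_+)$, with the following property. Let $0<\gamma\le\lambda$ and $\eta\in(0,1]$. For any responses $y$, any $R$-reference fit $f^\circ$ and any initial point $f^0$, the iterates (4) satisfy*

$$\|f^k-f^\circ\|_m^2+\tau\|f^k\|_{\mathcal F}^2\le C\tau R^2 \tag{8}$$

*for all*

$$k\ge\frac C\eta\sqrt{\frac\lambda\gamma}\,\log\bigg(2+\frac{\|f^0-f^\circ\|_n^2+\tau\|f^0\|_{\mathcal F}^2}{\tau R^2}\bigg).$$

*In particular, every RaT fixed point satisfies (8).*

The proof is given in Section 4.1.

The theorem is deterministic. It says that RaT reproduces the student trained on the labels with penalty weight $\sqrt{\lambda\gamma}$, up to the size of that penalty. A larger teacher bias can be offset by a smaller $\gamma$, and the only cost is more rounds.

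**Statistical rates:** Suppose that $y_i=f^*(x_i)+w_i$, where $\|f^*\|_{\mathcal F}\le R$ and the $w_i\sim N(0,\sigma^2)$ are independent. Let $\delta_n>0$ satisfy the usual critical inequality for the student class,

$$\mathbb E\sup\big\{|\langle w,h\rangle_n|:\ \|h\|_n\le\delta_n,\ \|h\|_{\mathcal F}\le R\big\}\le\delta_n^2/2. \tag{9}$$

**Corollary 1.** *Suppose that $\mathsf{MS}<1$. For any teacher bias $\lambda\ge\delta_n^2/R^2$, run (4) from $f^0=0$ with $\eta=1$ and $\gamma=\delta_n^4/(\lambda R^4)$. With probability at least $1-e^{-n\delta_n^2/(8\sigma^2)}$,*

$$\|f^k-f^*\|_m^2\le C\delta_n^2\qquad\text{for all }k\ge C\,\frac{\lambda R^2}{\delta_n^2}\log\Big(2+\frac{\|f^*\|_n}{\delta_n}\Big).$$

Standard calculations [Wai19, MG97] give the following values of $\delta_n^2$, which are the minimax rates in the usual regimes:

- $R^2(\sigma^2/(nR^2))^{2\alpha/(2\alpha+1)}$ for a kernel with eigenvalues of order $j^{-2\alpha}$;
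- $\sigma R\sqrt{\log D/n}$ for the $\ell_1$-norm with normalized features;
- $n^{-2/3}$ for univariate total variation, with $\sigma$ and $R$ fixed.

In the first case, the rate and the tuning agree with those of [YW26] for equal source and target decay exponents. Here the kernels may differ and the covariances need not commute.

**High-dimensional classes:** Condition (3) requires $D\le\min\{n,m\}$. For fixed points, this restriction can be removed without changing the threshold. Let $\mathcal H$ be any vector space of functions with norms satisfying (2). Let $P$ and $Q$ be source and target distributions with $b_-\le dQ/dP\le b_+$ and $\mathcal H\subset L^2(P)$.

**Proposition 2.** *Suppose that $\mathsf{MS}<1$ and $\gamma\le\lambda$. There are constants $\epsilon,C>0$, depending only on $(\mathsf M,\kappa,b_-,b_+)$, with the following property. If*

$$\big|\|h\|_n^2-\|h\|_P^2\big|+\big|\|h\|_m^2-\|h\|_Q^2\big|\le\epsilon\big(\|h\|_P^2+\tau\|h\|_{\mathcal F}^2\big)\qquad\text{for all }h\in\mathcal H, \tag{10}$$

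*then every fixed point $\hat f$ and every $R$-reference fit $f^\circ$ satisfy $\|\hat f-f^\circ\|_Q^2+\tau\|\hat f\|_{\mathcal F}^2\le C\tau R^2$.*

Condition (10) is a restricted eigenvalue condition of the usual kind [Wai19, Ch. 14]. The proposition covers infinite-dimensional kernels, the Lasso with $D\gg n$, and two-layer networks of unbounded width with the variation norm.

### 3.2 Failure above the threshold

**Theorem 2.** *Fix $0<b_-<b_+$.*

*(a) Take any two norms on $\mathbb R^D$ with $\mathsf{MS}>1$. There are $\mu,\rho_0>0$ with the following property. Whenever $\rho\le\rho_0$, $\eta\in(0,1]$ and $n,m\ge D$, some design satisfying (3) has a line of initial points $f^0$ on which, with $y=0$,*

$$f^k=(1+\mu\eta\rho)^kf^0.$$

*For another design satisfying (3), every point of this line is a fixed point.*

*(b) Suppose that $\frac{(\kappa-1)^2}{4\kappa}\,\mathsf S>1$. Fix $\alpha>1/2$ and $\lambda,R,\sigma>0$. For each even $n=m$, there are Hilbert norms satisfying (2) and a design satisfying (3), with source and target eigenvalues of order $j^{-2\alpha}$, for which the fixed point $\hat f^{\gamma}$ obeys*

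$$\inf_{\gamma>0}\ \sup_{\|f^*\|_{\mathcal F}\le R}\mathbb E\|\hat f^\gamma-f^*\|_m^2\ge c\,n^{-(1-1/\alpha)_+}. \tag{11}$$

*Here $c>0$ does not depend on $n$, and the risk is taken to be infinite when no fixed point exists.*

The proof is given in Section 4.2.

When $y=0$, the zero function is an $R$-reference fit for every $R>0$. Theorem 1 then forces $f^k\to0$. Part (a) therefore shows that the threshold is exact for each pair of norms.

Part (b) shows that retuning the student does not repair the fixed point. The rate (11) is polynomially slower than the rate $n^{-2\alpha/(2\alpha+1)}$ of the directly trained student. For $\alpha\le1$, RaT is inconsistent.

**The critical Lasso design:** In the limit $\rho\to0$, the critical design for the $\ell_1$-norm has source and target second-moment matrices proportional to

$$\begin{pmatrix}1&1\\1&3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$

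Their relative eigenvalues are $3\pm2\sqrt2$, with ratio $17+12\sqrt2$. Suppose the student errs in the first feature. The teacher attributes this error to the second feature, which is positively correlated with the first on the source. On the target the correlation is negative, so the correction reinforces the error.

### 3.3 Pairs that tolerate every shift

By Theorems 1 and 2(a), a pair is stable under all shifts if and only if $\mathsf M=0$. We now identify these pairs.

Theorem 2 chooses the feature vectors freely, so we also ask what happens when the kernels are fixed and only the covariates can move. Call a positive semidefinite kernel $k(\|x-x'\|_2)$ on $\mathbb R^d$ *standard radial* if $k$ is continuous and strictly decreasing, with $k(0)=1$ and $k(\infty)=0$. The Gaussian, Laplace and Matérn kernels of any bandwidth are examples.

For a teacher kernel $k$ and a student kernel $\tilde k$, put

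$$\mathbf T=\mathbf K_{mn}(\mathbf K_{nn}+n\lambda\mathbf I)^{-1},\qquad\mathbf A=\mathbf T\tilde{\mathbf K}_{nm}.$$

As in [YW26], the coefficients of the student evolve according to

$$a^{k+1}=(\tilde{\mathbf K}_{mm}+m\gamma\eta\mathbf I)^{-1}\big\{(\tilde{\mathbf K}_{mm}-\eta\mathbf A)a^k+\eta\mathbf Ty\big\}, \tag{12}$$

and fixed points solve $(\mathbf A+m\gamma\mathbf I)a=\mathbf Ty$.

**Theorem 3.**

*(a) If $D\ge3$, then $\mathsf M=0$ if and only if the two norms are multiples of the same Hilbert norm.*

*(b) Let $k$ and $\tilde k$ be standard radial kernels on $\mathbb R^d$, where $d\ge2$. If $k=\tilde k$, then (12) converges for all designs, all $\lambda,\gamma>0$ and all $\eta\in(0,1]$. If $k\ne\tilde k$, there are three source points and three target points such that, for each $\lambda>0$, some $\gamma_0>0$ has the following properties:*

- *the fixed point equation is singular at $\gamma=\gamma_0$;*
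- *for every $\gamma<\gamma_0$ and every $\eta>0$, the iteration matrix in (12) has a real eigenvalue larger than one.*

The proof is given in Section 4.3.

Thus two Gaussian kernels with different bandwidths already form an unsafe pair in the plane. The assumption $d\ge2$ is needed for the singularity in part (b).

**Proposition 3.** *Let $d=1$. Take a Laplace teacher and a Laplace or Gaussian student, with arbitrary bandwidths. For every design and all $\lambda,\gamma>0$, the fixed point exists and is unique.*

In particular, the singularity cannot occur in the univariate Laplace experiment of [YW26].

## 4 Proofs

We use the optimality conditions of the two steps repeatedly. The function $g$ equals $\mathcal T(f-y)$ if and only if

$$\langle f-y-g,\cdot\rangle_n=\lambda\|g\|_{\mathcal G}\,v\qquad\text{for some }v\in\partial\|g\|_{\mathcal G}. \tag{13a}$$

The student maps $h$ to $f$ if and only if

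$$\langle h-f,\cdot\rangle_m=\eta\gamma\|f\|_{\mathcal F}\,u\qquad\text{for some }u\in\partial\|f\|_{\mathcal F}. \tag{13b}$$

### 4.1 Proof of Theorem 1

**Normalization:** Multiply both penalty norms by $\sqrt\tau$. This turns $(\lambda,\gamma,R)$ into $(1/\rho,\rho,\sqrt\tau R)$ and leaves $\mathsf M$ and $\kappa$ unchanged. The iteration is also homogeneous in $(y,f^0)$. We may therefore assume that $\tau=R=1$.

Put $t=\eta\rho\le1$ and $W(h)=\langle y-f^\circ,h\rangle_n$. Then

$$\|f^\circ\|_{\mathcal F}\le1\qquad\text{and}\qquad|W(h)|\le\|h\|_{\mathcal F}.$$

**Constants and potential:** Since $\mathsf{MS}<1$, we can choose $\mathsf M_1>\mathsf M$, $\mathsf S_1>\mathsf S$ and $\theta$ with $\mathsf M_1<\theta<1/\mathsf S_1$. Set

$$c_0=\min\Big\{\frac{\theta-\mathsf M_1}{64},\ (1-\theta\mathsf S_1)\log\Big(1+\frac1{32b_+}\Big)\Big\}.$$

Next choose, in this order:

- $\Gamma_0\ge2\kappa$ such that $\frac{\mathsf M\Gamma+\kappa}{\Gamma-\kappa}\le\mathsf M_1$ for all $\Gamma\ge\Gamma_0$;
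- $L=\max\{2,\ 4\kappa/\mathsf M_1,\ 4\kappa\Gamma_0/c_0\}$;
- $F_0\ge L$ such that $\frac{\mathsf S}{\omega-1}\le\frac{\mathsf S_1}{\omega+L}$ for all $\omega\ge F_0$.

The letter $C$ denotes constants that depend only on $(\mathsf M,\kappa,b_-,b_+)$. Define

$$E(f)=\sqrt{1+\|f-f^\circ\|_n^2},\qquad N(f)=L+\|f\|_{\mathcal F},\qquad V(f)=\theta\log E(f)+\log N(f).$$

Each of the next two lemmas bounds the damage done by one step in terms of its gain, and then bounds the gain from below. In both, we write $E=E(f)$ and $F=\|f\|_{\mathcal F}$.

**Lemma 1 (Teacher step).** *Let $h=f-\eta\mathcal T(f-y)$ and $\ell_{\rm te}=\log(E(f)/E(h))$. Then*

$$\log\frac{N(h)}{N(f)}\le\mathsf M_1\ell_{\rm te}+t\Big(\frac{c_0}4+\frac C{E^2}\Big), \tag{14a}$$

$$\ell_{\rm te}\ge\frac t{64}\min\Big\{1,\frac{E^2}{(F+1)^2}\Big\}-\frac{Ct}{E^2}. \tag{14b}$$

**Lemma 2 (Student step).** *Let $f$ be the student's output on input $h$, and let $\ell_{\rm st}=\log(N(h)/N(f))$. Then*

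$$\log\frac{E(f)}{E(h)}\le\mathsf S_1\ell_{\rm st}+\frac{Ct}{E^2}, \tag{15a}$$

$$\ell_{\rm st}\ge t\log\Big(1+\frac{F^2}{8b_+E^2}\Big)\mathbf 1\{F\ge F_0\}. \tag{15b}$$

We first deduce the theorem. The lemmas show that either step increases $V$ by at most $C$. Now apply them to the two steps $h^{k-1}\mapsto f^k\mapsto h^k$, so that $E$ and $F$ are evaluated at $f^k$ in both. This gives

$$V(h^k)-V(h^{k-1})\le t\Big\{-\Psi+\frac{c_0}4+\frac{C_1}{E^2}\Big\}, \tag{16}$$

where $C_1$ is a constant and

$$\Psi=\frac{\theta-\mathsf M_1}{64}\min\Big\{1,\frac{E^2}{(F+1)^2}\Big\}+(1-\theta\mathsf S_1)\log\Big(1+\frac{F^2}{8b_+E^2}\Big)\mathbf 1\{F\ge F_0\}.$$

Put $E_1=\max\{F_0+1,\,2\sqrt{C_1/c_0}\}$. There are three cases.

1. Suppose that $E\ge E_1$. Then $C_1/E^2\le c_0/4$. Moreover, either $E\ge F+1$ or $F\ge\max\{F_0,E/2\}$. In both situations $\Psi\ge c_0$.
2. Suppose that $E<E_1$ and $F\ge F_1$. If the constant $F_1$ is large enough, then $\Psi\ge c_0+C_1$.
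3. Otherwise $V(f^k)\le C$, and hence $V(h^k)\le C$.

In the first two cases, the right side of (16) is at most $-c_0t/2$. Hence $V(h^k)\le\max\{V(h^{k-1})-c_0t/2,\ C\}$ for all $k\ge1$. It follows that

$$V(f^{k+1})\le\max\{V(f^0)-c_0tk/2,\ 0\}+C.$$

We have $V(f^0)\le C\log(2+\|f^0-f^\circ\|_n^2+\|f^0\|_{\mathcal F}^2)$, so $V(f^k)\le C$ after the stated number of rounds. Since $E,N\ge1$, this bounds both $\|f^k-f^\circ\|_n$ and $\|f^k\|_{\mathcal F}$. Condition (3) now gives (8). For a fixed point, start the iteration at that point. ∎

#### 4.1.1 Proof of Lemma 1

Write $g=\mathcal T(f-y)$, $G=\|g\|_{\mathcal G}$ and $\Gamma=G/\rho$. Put $\Delta=f-f^\circ$ and $e=\Delta-g$. Condition (13a) gives

$$\langle e,\cdot\rangle_n=\Gamma v+W,\qquad\text{and hence}\qquad\langle e,g\rangle_n\ge(\Gamma-\kappa)G. \tag{17}$$

**Proof of the bound (14b):** Since $h-f^\circ=e+(1-\eta)g$, we have

$$E(f)^2-E(h)^2=2\eta\langle e,g\rangle_n+\eta(2-\eta)\|g\|_n^2\ge t\big(\Gamma^2-\kappa^2+\|g\|_n^2\big).$$

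Here we used $2\Gamma(\Gamma-\kappa)\ge\Gamma^2-\kappa^2$ and $\eta\ge t$. Next, (17) implies

$$\|\Delta\|_n^2=\langle e,\Delta\rangle_n+\langle g,\Delta\rangle_n\le(\Gamma+1)(F+1)+\tfrac12\|g\|_n^2+\tfrac12\|\Delta\|_n^2.$$

Therefore $E^2\le(2\Gamma+3)(F+1)+\|g\|_n^2$. One of the two terms on the right is at least $E^2/2$. In either case,

$$\Gamma^2+\|g\|_n^2+3\ge\frac{E^2}{32}\min\Big\{1,\frac{E^2}{(F+1)^2}\Big\}.$$

The claim follows because $\ell_{\rm te}\ge(E(f)^2-E(h)^2)/(2E^2)$.

**Proof of the bound (14a):** If $\Gamma<\Gamma_0$, then

$$\log\frac{N(h)}{N(f)}\le\frac{\eta\kappa G}L\le\frac{tc_0}4.$$

The claim then follows from $\ell_{\rm te}\ge-Ct/E^2$.

Now suppose that $\Gamma\ge\Gamma_0$. For $s\in[0,\eta]$, put

$$f_s=f-sg,\qquad F_s=\|f_s\|_{\mathcal F},\qquad\Delta_s=e+(1-s)g,\qquad J_s=\langle\Delta_s,g\rangle_n.$$

By (17), we have $\langle e,\Delta_s\rangle_n>0$ and $J_s\ge\langle e,g\rangle_n\ge(\Gamma-\kappa)G>0$.

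For almost every $s$, we have $F_s'=-u_s(g)$ with $u_s\in\partial\|f_s\|_{\mathcal F}$, and $|F_s'|\le\kappa G$. By (17),

$$\langle e,\Delta_s\rangle_n=\Gamma v(f_s)-\Gamma v(f^\circ)+W(\Delta_s).$$

The mismatch inequality (6a) therefore yields

$$F_s'\,\langle e,\Delta_s\rangle_n\le G\big\{\mathsf M\Gamma F_s+\kappa(\Gamma+F_s+1)\big\}. \tag{18}$$

Direct expansion and the Cauchy–Schwarz inequality give

$$J_s\langle e,\Delta_s\rangle_n-\langle e,g\rangle_n\|\Delta_s\|_n^2=(1-s)\big(\|e\|_n^2\|g\|_n^2-\langle e,g\rangle_n^2\big)\ge0.$$

Thus $\|\Delta_s\|_n^2/\langle e,\Delta_s\rangle_n\le J_s/((\Gamma-\kappa)G)$. Multiply (18) by the ratio on the left, and add the inequality $F_s'\le\kappa J_s/(\Gamma-\kappa)$. We obtain

$$E(f_s)^2F_s'\le J_s\,\frac{(\mathsf M\Gamma+\kappa)F_s+\kappa(\Gamma+2)}{\Gamma-\kappa}\le\mathsf M_1J_s\,N(f_s),$$

where the last step uses the choices of $\Gamma_0$ and $L$. Since $J_s/E(f_s)^2=-\frac d{ds}\log E(f_s)$, this says that

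$$\frac d{ds}\log N(f_s)\le-\mathsf M_1\frac d{ds}\log E(f_s).$$

Integrating over $[0,\eta]$ proves (14a). ∎

#### 4.1.2 Proof of Lemma 2

Put $z=h-f$. Condition (13b) reads $\langle z,\cdot\rangle_m=tFu$. If $F=0$, then $z=0$ and both claims are trivial. Assume that $F>0$, so that $u(z)=\|z\|_m^2/(tF)\ge0$.

For $s\in[0,1]$, put

$$\Delta_s=f+sz-f^\circ,\qquad E_s=E(f+sz),\qquad\omega_s=F+s\,u(z).$$

Since $\omega_1=u(h)\le\|h\|_{\mathcal F}$, we have

$$\int_0^1\frac{u(z)}{\omega_s+L}\,ds=\log\Big(1+\frac{u(z)}{F+L}\Big)\le\ell_{\rm st}. \tag{19}$$

**Proof of the bound (15a):** We have $\log(E(f)/E(h))=\int_0^1I_s\,ds$, where $I_s=-\langle\Delta_s,z\rangle_n/E_s^2$.

Suppose first that $\omega_s\ge F_0$. Apply the shift inequality (6b) to $(\Delta_s,z)$ and divide by $tF$. This gives

$$-\langle\Delta_s,z\rangle_n\,u(\Delta_s)\le\mathsf S\,\|\Delta_s\|_n^2\,u(z).$$

Since $u(\Delta_s)\ge\omega_s-1>0$, the choice of $F_0$ implies that $I_s\le\mathsf S_1u(z)/(\omega_s+L)$.

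Suppose next that $\omega_s<F_0$. Then $F<F_0$ and $s\,u(z)<F_0$. Hence $\|z\|_n^2\le tF_0u(z)/b_-$ and $\|sz\|_n^2\le F_0^2/b_-$. The second bound gives $E\le CE_s$. By the first bound and Young's inequality,

$$I_s\le\frac{\|z\|_n}{E_s}\le\frac{\mathsf S_1u(z)}{F_0+L}+\frac{Ct}{E_s^2}\le\frac{\mathsf S_1u(z)}{\omega_s+L}+\frac{Ct}{E^2}.$$

Integrating and using (19) proves (15a).

**Proof of the bound (15b):** By (19), we always have $\ell_{\rm st}\ge0$. If $F\ge F_0$, then

$$tF(F-1)\le\langle z,\Delta_0\rangle_m\le\sqrt{b_+}\,\|z\|_mE.$$

Hence $u(z)\ge tF(F-1)^2/(b_+E^2)$. Since $F\ge L\ge2$, it follows that $u(z)/(F+L)\ge tF^2/(8b_+E^2)$. Now combine (19) with the inequality $\log(1+tx)\ge t\log(1+x)$, valid for $t\in[0,1]$ and $x\ge0$. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Proof of part (a)

We construct positive definite matrices $\mathbf P$ and $\mathbf Q$, and take designs with second-moment matrices $\tau\mathbf P$ and $\tau\mathbf Q$. Such designs exist when $n,m\ge D$.

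The supremum in (5) is attained by compactness. Take maximizers $f,g,u,v$. Changing the sign of $(g,v)$ if necessary, we have

$$v(f)=p>0,\qquad u(g)=-q<0,\qquad pq=\mathsf M.$$

Since $u(f)v(g)-u(g)v(f)=1+\mathsf M\ne0$, the vectors $f$ and $g$ span a plane $\Pi$. For the same reason, $\mathbb R^D=\Pi\oplus\mathcal N$ with $\mathcal N=\ker u\cap\ker v$.

**The limiting design:** By the equality case of Proposition 1(a), there are inner products $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$ on $\mathbb R^2$ with relative condition number $B_{\rm crit}$, and a basis $f_0,g_0$, such that

$$\|f_0\|_1=\|g_0\|_2=1,\qquad\langle f_0,g_0\rangle_1=p'>0,\qquad\langle f_0,g_0\rangle_2=-q'<0,\qquad p'q'=1/\mathsf M.$$

Identify $\mathbb R^2$ with $\Pi$ by setting $f=f_0$ and $g=cg_0$, where $c=1/(pp')=qq'$. Evaluating on $f$ and $g$ shows that, on $\Pi$,

$$p\,\langle f,\cdot\rangle_1=v,\qquad\frac1{cq'}\langle g,\cdot\rangle_2=-u.$$

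For $\Gamma>0$, define $\mathbf P=\Gamma p\langle\cdot,\cdot\rangle_1$ and $\mathbf Q=(\Gamma cq')^{-1}\langle\cdot,\cdot\rangle_2$ on $\Pi$. Since $B_{\rm crit}<B$, we can choose $\Gamma$ so that both relative eigenvalues lie in $(b_-,b_+)$.

Extend the two forms by making $\mathcal N$ orthogonal to $\Pi$ for each of them, with $\mathbf Q=\sqrt{b_-b_+}\,\mathbf P\succ0$ on $\mathcal N$. Then

$$b_-\mathbf P\prec\mathbf Q\prec b_+\mathbf P,\qquad\mathbf Pf=\Gamma v,\qquad\mathbf Q(\Gamma g)=-u.$$

**Perturbation:** Put $t=\eta\rho$. For all sufficiently small $\mu,\rho\ge0$, we claim that $\mathbf P$ and $\mathbf Q$ can be perturbed so that

$$\mathbf P(f-\rho\Gamma g)=\Gamma v,\qquad\mathbf Q(\Gamma g+\mu f)=-(1+t\mu)u. \tag{20}$$

Indeed, to change the image of a unit vector $x$ by a vector $r$, add the symmetric matrix $rx^\top+xr^\top-(r^\top x)xx^\top$. The required corrections have size $O(\mu+\rho)$, so they preserve positivity and the strict inequalities above.

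Now let $y=0$. By (13a), the first equation in (20) says that $\mathcal T(f)=\rho\Gamma g$. By (13b), the second says that the student maps $f-t\Gamma g$ to $(1+t\mu)f$. Homogeneity gives $f^k=(1+t\mu)^kf^0$ for every multiple $f^0$ of $f$. Taking $\mu>0$ proves divergence, and taking $\mu=0$ gives a line of fixed points. ∎

#### 4.2.2 Proof of part (b)

Let the $2\times2$ matrices $\mathbf F=\operatorname{diag}(1,\kappa^2)$ and $\mathbf G=\mathbf I$ define the squared student and teacher norms. Then $u=\mathbf Ff$ and $v=\mathbf Gg$. Take $\mathbf P$ and $\mathbf Q$ from (20) with $\rho=0$ and $\mu>0$. They satisfy

$$(\mathbf G^{-1}\mathbf P+\mathbf Q^{-1}\mathbf F)f=-\mu f.$$

This $2\times2$ matrix has positive trace, so its determinant is negative. Define

$$\mathbf N(x)=\mathbf F^{-1}\mathbf Q(\mathbf G+x\mathbf P)^{-1}\mathbf P.$$

Then $\det(\mathbf N(0)+\mathbf I)<0$. Hence, on some interval $[0,x_0]$, the matrix $\mathbf N(x)$ has a simple eigenvalue $-\nu(x)<-1$ that depends smoothly on $x$.

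Take $D=n=m$, and split $\mathbb R^D$ into $n/2$ blocks that are orthogonal for all four forms. In block $j$, use the norms $\mathbf F,\mathbf G$ and the second-moment matrices $\omega_j\mathbf P,\omega_j\mathbf Q$, where $\omega_j=x_0\lambda j^{-2\alpha}$. Conditions (2) and (3) hold, as does the eigenvalue decay.

Let $\bar y_j\sim N(f_j^*,\sigma^2(n\omega_j\mathbf P)^{-1})$ be the ordinary least-squares coefficient in block $j$. By (13a) and (13b), the fixed point solves

$$(\mathbf A_j+\gamma\mathbf I)\hat f_j=\mathbf A_j\bar y_j,\qquad\mathbf A_j=\frac{\omega_j^2}\lambda\mathbf N(\omega_j/\lambda).$$

Each $\mathbf A_j$ is invertible. If some $\mathbf A_j+\gamma\mathbf I$ is singular, then almost surely there is no solution. We may therefore exclude this case.

The matrix $\mathbf A_j$ has the eigenvalue $-\gamma_j$, where $\gamma_j=\omega_j^2\nu(\omega_j/\lambda)/\lambda$. By smoothness of $\nu$, we have $|\log(\gamma_j/\gamma_{j+1})|\le C/j$. If $f^*$ is the corresponding eigenvector with $\|f^*\|_{\mathcal F}=R$, the squared bias is at least

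$$c\,\omega_jR^2\frac{\gamma^2}{(\gamma-\gamma_j)^2}. \tag{21}$$

For any $f^*$, the variance contributed by block $j$ is at least

$$\frac{b_-\sigma^2}n\big\|\mathbf P^{1/2}(\mathbf A_j+\gamma\mathbf I)^{-1}\mathbf A_j\mathbf P^{-1/2}\big\|_{\rm Fro}^2\ge\frac{b_-\sigma^2}n\frac{\gamma_j^2}{(\gamma-\gamma_j)^2}. \tag{22}$$

There are three possibilities for $\gamma$.

1. If $\gamma>\max_j\gamma_j$, then (21) with $j=1$ is bounded below by a constant.
2. If $\gamma<\min_j\gamma_j$, then the sum of (22) over all blocks is at least $b_-\sigma^2/2$.
3. Otherwise $\gamma$ lies between $\gamma_j$ and $\gamma_{j+1}$ for some $j$. Then $\gamma\asymp\gamma_j$ and $|\gamma-\gamma_j|\le C\gamma_j/j$, so the worst-case risk is at least $c(j^{2-2\alpha}+j^2/n)$.

In the third case, the bound is at least $c$ when $\alpha\le1$. When $\alpha>1$, comparing $j$ with $n^{1/(2\alpha)}$ shows that it is at least $cn^{-(1-1/\alpha)}$. ∎

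### 4.3 Proof of Theorem 3

#### 4.3.1 Proof of part (a)

Proportional Hilbert norms have $\mathsf M=0$ by Proposition 1(a). For the converse, we use the following classical theorem [Jam47]. *A normed space of finite dimension at least three is a Hilbert space if every hyperplane through the origin is the range of a linear projection of norm one.*

Suppose that $\mathsf M=0$. Every such hyperplane has the form $\ker v$, where $v\in\partial\|g\|_{\mathcal G}$ and $\|g\|_{\mathcal G}=1$. For $f\in\ker v$, we have $v(f+sg)=s$. By (6a), every subgradient $u$ of $\|\cdot\|_{\mathcal F}$ at $f+sg$ satisfies $s\,u(g)\ge0$. Hence the function $s\mapsto\|f+sg\|_{\mathcal F}$ is minimized at zero.

The projection onto $\ker v$ along $g$ therefore has $\mathcal F$-norm one. By the cited theorem, $\|\cdot\|_{\mathcal F}$ is a Hilbert norm.

Projections of norm one in a Hilbert space are orthogonal. Thus every subgradient of $\|\cdot\|_{\mathcal G}$ at $g$ vanishes on the $\mathcal F$-orthogonal complement of $g$. It follows that $\|\cdot\|_{\mathcal G}$ has zero derivative along every great circle of the $\mathcal F$-sphere. It is therefore constant on that sphere. ∎

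#### 4.3.2 Proof of part (b)

If $k=\tilde k$, then $0\preceq\mathbf A\preceq\mathbf K_{mm}$ by the Schur complement inequality. For $\eta\le1$, all eigenvalues of the iteration matrix in (12) then lie in $[0,1)$.

Now suppose that $k\ne\tilde k$. For $0<r_1<r_2<3r_1$, define $r_k\in(r_1,r_2)$ by $2k(r_k)=k(r_1)+k(r_2)$. Define $r_{\tilde k}$ in the same way.

We claim that $r_k\ne r_{\tilde k}$ for some such pair. Otherwise, the continuous function $\tilde k\circ k^{-1}$ would preserve midpoints locally on $(0,1)$, and so would be affine. Its limits at $0$ and $1$ would then force $\tilde k=k$.

Fix such a pair, and take $r$ strictly between $r_k$ and $r_{\tilde k}$. Note that $r>r_1>(r_2-r_1)/2$. In a coordinate plane, take the target points

$$\tilde x_0=\Big(\sqrt{r^2-\tfrac14(r_2-r_1)^2},\ 0\Big),\qquad\tilde x_\pm=\Big(0,\ \pm\tfrac12(r_1+r_2)\Big).$$

These points are not collinear. As source points, take their circumcenter $x_0$ and the points $x_\pm=(0,\pm\frac12(r_2-r_1))$. If $r_0$ is the circumradius, then

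$$\det\mathbf K_{nm}=\det\begin{pmatrix}k(r_0)&k(r_0)&k(r_0)\\k(r)&k(r_1)&k(r_2)\\k(r)&k(r_2)&k(r_1)\end{pmatrix}=k(r_0)\big(k(r_1)-k(r_2)\big)\big(k(r_1)+k(r_2)-2k(r)\big).$$

The same formula holds for $\tilde k$. The first two factors are positive for both kernels. By the choice of $r$, the last factors have opposite signs. Hence $\det\mathbf A<0$ for every $\lambda>0$.

It follows that $\mathbf A$ has a negative eigenvalue. Let $-m\gamma_0$ be the one closest to zero. Then $\mathbf A+m\gamma_0\mathbf I$ is singular, and $\det(\mathbf A+m\gamma\mathbf I)<0$ for $\gamma<\gamma_0$. The identity minus the iteration matrix equals

$$\eta\,(\tilde{\mathbf K}_{mm}+m\gamma\eta\mathbf I)^{-1}(\mathbf A+m\gamma\mathbf I).$$

For $\gamma<\gamma_0$, this matrix has negative determinant, and hence a negative eigenvalue. The iteration matrix therefore has a real eigenvalue larger than one. ∎

## 5 Discussion

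For norm-penalized pairs, the effects of the teacher on RaT separate into two parts. The amount of bias, $\lambda$, determines the number of rounds. The geometry of the bias, summarized by $\mathsf M$, determines how much covariate shift the procedure tolerates. A teacher that uses the student's own norm is safe for all shifts with $B<17+12\sqrt2$. With at least three features, it is safe for every shift only when that norm is Hilbertian.

The results have several limitations. The threshold is exact in the worst case over designs, and a particular design can be stable beyond it. The constants in Theorem 1 depend on both $b_-$ and $b_+$, so the theorem does not recover the rates of [YW26] for unequal decay exponents. For non-linear pairs, we prove that the iterates enter and remain in a ball of the statistical radius, but not that they converge within it. The negative results concern the fixed point and the long-run behavior of (4); they do not rule out early stopping or modified updates. The critical case $\mathsf{MS}=1$, non-convex students and classification losses remain open.

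## A Additional proofs

### A.1 Proof of Proposition 1

**Part (a):** Choose coordinates in which $\|g\|_{\mathcal G}=\|g\|_2$ and $\|f\|_{\mathcal F}=\|\mathbf Hf\|_2$, where $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$. In (5), the vectors $a=\mathbf Hf$ and $g$ are Euclidean unit vectors, and

$$u(g)=a^\top\mathbf Hg,\qquad v(f)=a^\top\mathbf H^{-1}g.$$

For real $x,x'$, we have $-xx'\le(x-\kappa x')^2/(4\kappa)$. Also $|s-\kappa/s|\le\kappa-1$ for $s\in[1,\kappa]$. Hence

$$-u(g)v(f)\le\frac{\big(a^\top(\mathbf H-\kappa\mathbf H^{-1})g\big)^2}{4\kappa}\le\frac{(\kappa-1)^2}{4\kappa}.$$

Suppose that $\mathbf H$ has orthonormal eigenvectors $e_1,e_2$ with eigenvalues $1$ and $\kappa$. Then $g=(e_1+e_2)/\sqrt2$ and $a=(e_2-e_1)/\sqrt2$ give equality.

**Part (b):** For a common norm, we have $|u(g)|\le1$ and $|v(f)|\le1$. Suppose that $\|sf+s'g\|=|s|+|s'|$ for all $s,s'$. Define $u(sf+s'g)=s-s'$ and $v(sf+s'g)=s+s'$, and extend both by the Hahn–Banach theorem. These are subgradients at $f$ and $g$, and $-u(g)v(f)=1$. ∎

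### A.2 Proof of Corollary 1

Write $\delta=\delta_n$, so that $\tau=\delta^2/R^2$ and $\gamma\le\lambda$. By Gaussian concentration, the supremum in (9) is at most $\delta^2$ with the stated probability. On this event, homogeneity gives

$$|\langle w,h\rangle_n|\le\delta\|h\|_n+\tau R\|h\|_{\mathcal F}\qquad\text{for all }h\in\mathcal H.$$

Compare the objective values at $\check f$ and $f^*$, and complete the squares. This yields

$$\big(\|\check f-f^*\|_n-\delta\big)^2+\tau\big(\|\check f\|_{\mathcal F}-R\big)^2\le5\delta^2.$$

Hence $\|\check f-f^*\|_n\le4\delta$, and $\check f$ is a $4R$-reference fit. The claim follows from Theorem 1, condition (3) and the triangle inequality. ∎

### A.3 Proof of Proposition 2

Normalize as in Section 4.1. Let $f$ be a fixed point, and put

$$g=\mathcal T(f-y)/\rho,\qquad e=f-f^\circ-\rho g,\qquad F=\|f\|_{\mathcal F},\qquad\Gamma=\|g\|_{\mathcal G}.$$

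The optimality conditions become

$$\langle e,\cdot\rangle_n=\Gamma v+W,\qquad\langle g,\cdot\rangle_m=-Fu. \tag{23}$$

Set $X=\|e\|_P$, $Y=\|g\|_Q$ and $Z^2=X^2+Y^2+F^2+\Gamma^2$. Note that $\|e\|_{\mathcal F}\le F+1+\kappa\Gamma$. By (10) and polarization, the empirical inner products among $e$ and $g$ differ from their population versions by at most $C\epsilon(Z^2+1)$.

Evaluate each equation in (23) at $e$ and at $g$, and drop the non-positive terms that carry a factor $\rho$. With $\xi=C(\epsilon Z^2+Z+1)$, we obtain

$$F^2\le-\langle e,g\rangle_Q+\xi,\qquad\Gamma^2\le\langle e,g\rangle_P+\xi,$$

$$Y^2\le-Fu(g)+\xi,\qquad X^2\le\Gamma v(f)+\xi.$$

We claim that $Z^2\le C\xi$. To prove this, we may assume that $\xi\le Z^2$.

Multiply the first two inequalities, and apply (6b) to the population inner products on the span of $e$ and $g$. Multiply the last two, and apply (6a). This gives

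$$F^2\Gamma^2\le\mathsf S\,X^2Y^2+C\xi Z^2,\qquad X^2Y^2\le\mathsf M\,F^2\Gamma^2+C\xi Z^2.$$

Since $\mathsf{MS}<1$, it follows that $F\Gamma+XY\le C\sqrt\xi\,Z$. Adding the four inequalities now gives

$$Z^2\le C(XY+F\Gamma)+4\xi\le C\sqrt\xi\,Z,$$

which proves the claim. For sufficiently small $\epsilon$, the claim implies that $Z\le C$. Finally, $\|f-f^\circ\|_Q\le\sqrt{b_+}X+Y\le C$ and $F\le C$. ∎

### A.4 Proof of Proposition 3

We use the following facts [Kar68, Pin10].

- Laplace and Gaussian kernel matrices between ordered sets of real points are totally nonnegative.
- The inverse of a positive definite tridiagonal matrix with non-positive off-diagonal entries is totally nonnegative.
- Products of totally nonnegative matrices are totally nonnegative, and square ones have non-negative real eigenvalues.

Let $\mathbf K$ be the teacher's kernel matrix on the ordered distinct source and target points. For the Laplace kernel, $\mathbf K^{-1}$ is tridiagonal with non-positive off-diagonal entries. Let $\mathbf D$ be the diagonal matrix of source multiplicities.

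By the normal equations for ridge regression, $\mathbf T$ consists of the target rows and source columns of $(n\lambda\mathbf K^{-1}+\mathbf D)^{-1}$. After ordering both samples, $\mathbf T$ and $\tilde{\mathbf K}_{nm}$ are therefore totally nonnegative. Hence $\mathbf A$ has non-negative eigenvalues, and $\mathbf A+m\gamma\mathbf I$ is invertible for every $\gamma>0$. ∎
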